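# NEARLY OPTIMAL OFFLINE CLUSTERING OF ARMA PROCESSES WITH UNKNOWN ORDERS AND UNKNOWN NUMBER OF CLUSTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an algorithm that clusters $N$ centred stationary time series of length $n$ without being given the number of clusters, the orders, or any bound on the dependence. The processes may be Gaussian, or linear with a known sub-Gaussian bound on the standardized innovations. For all such processes and every $n$, the probability that series with the same autocorrelations are split is at most a prescribed $\eta$. For causal invertible ARMA processes of orders at most $d$, with roots arbitrarily close to the unit circle, the partition by forecasting functions is recovered with probability at least $1-\eta$ once $n\delta\ge C(d\log n+\log(N/\eta))\log^2 n$. Here $\delta$ is the smallest squared relative spectral distance between clusters. For small $\delta$ and $\eta$ and $N\ge3$, this length is minimax optimal up to a factor of order $\log^3 n$. The algorithm uses exhaustive search. We also give a polynomial-time variant, whose recovery guarantee depends on upper and lower bounds for the spectra.

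**MSC2020 numbers:** 62M10; 62H30; 60E15.

**Keywords:** consistent clustering; ARMA processes; sample complexity; Toeplitz forms.

## 1. Introduction

Time series are often grouped so that one forecasting rule can serve a whole group. For ARMA processes the usual method goes back to Piccolo [2]. A model is fitted to each series, and the AR($\infty$) coefficients are compared, either directly or by asymptotic tests ([3], [4]). Anyone applying the method has to decide how many groups there are and whether the series are long enough for the answer to be trusted.

When the number of clusters is known, consistent algorithms exist for general stationary ergodic processes ([5], [6]). When it is unknown, consistency in that generality is impossible [7], and the remedy in [5] is to supply a bound on the mixing rates. Finite-sample results rely on similar information. The guarantees of [8] for Gaussian processes involve bounds on the spectral densities and on the decay of the autocorrelations. The estimation bounds of [9] for ARMA models involve stability and identifiability constants.

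Our starting point is the work of Adamyan [1], who defined the target partition of ARMA series by their forecasting functions and proved weak consistency of an algorithm based on BIC. That algorithm is given the number of clusters and the maximal orders. Its success probability is bounded once the length exceeds an unspecified value that depends on the processes.

In this paper we remove both inputs and determine the required length up to logarithms. We treat centred Gaussian processes, as in [1], and also processes driven by independent noise with a known sub-Gaussian bound. Theorem 3.2 gives one algorithm with three properties.

1. At every length, it splits a true cluster with probability at most $\eta$. This needs no ARMA model, no mixing and no ergodicity.
2. It recovers ARMA clusters of orders at most $d$ from series of length $(d+\log(N/\eta))/\delta$, up to a factor of order $\log^3 n$, uniformly over all causal invertible models. The separation $\delta$ is measured by the distance (2.2).
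3. It is strongly consistent for clustering linear processes by their autocorrelations, with no condition on the coefficients beyond square summability.

Theorem 3.4 shows that, for small $\delta$ and $\eta$ and $N\ge3$, a length of order $(d+\log(N/\eta))/\delta$ is necessary even if $d$, $\delta$ and the number of clusters are all known. We do not close the logarithmic gap, and the algorithm is not computationally efficient. Theorem 3.3 gives a polynomial-time variant that keeps the first property. Its recovery guarantee is stated in Piccolo's metric, with a constant that depends on upper and lower bounds for the spectra.

The main new tool is Theorem 3.1, a concentration inequality for quadratic forms that holds for every spectral measure and whose error term is computed from the observed series. It rests on a classical fact about indefinite Toeplitz forms, from the theory of Pontryagin, Iohvidov and Krein [10]. Running tests between pairs of models from a finite net is an idea of Le Cam and Birgé (see [11]). The reproducing filters of Lemma 3.3 come from the work of Juditsky, Nemirovski and Ostrovskii on denoising (see [12]).

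## 2. Problem setup

We write $z=e^{i\lambda}$, and $\int$ denotes the average over $\lambda\in[-\pi,\pi]$. The $n\times n$ Toeplitz matrix with entries $\int fz^{s-t}$ is $T_n(f)$, and spectral densities are normalized so that this is the covariance matrix. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $P_H$ is the orthogonal projection onto a subspace $H$.

Fix $b\ge2$. A *noise* is a sequence $\xi$ of independent random variables with mean $0$, variance $1$ and $\mathbb E\exp(\xi_l^2/b^2)\le2$. Standard Gaussian variables qualify with $b=2$. The positive constants $c,C,C_0$ depend only on $b$, and $c,C$ may change from line to line. A subscript indicates further dependence.

**Definition 2.1** (Admissible processes)**.** *A weakly stationary process $X$ of positive variance is admissible if it has the law of $(\sum_l a_{tl}\xi_l)_t$ for some noise $\xi$ and coefficients with $\sum_l a_{tl}^2<\infty$. It is linear if one can take $a_{tl}=\psi_{t-l}$, $l\in\mathbb Z$, with identically distributed noise.*

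Every nonzero centred stationary Gaussian process is admissible, by Gram–Schmidt orthogonalization. It is linear if it has a spectral density.

For $d\ge1$, let $\mathcal L_d$ be the class of stationary solutions of

$$\phi(B)X_t=\sigma\,\theta(B)\xi_t. \tag{2.1}$$

Here $B$ is the lag operator, $\sigma>0$, and $\xi$ is an identically distributed noise. The real polynomials $\phi,\theta$ have degree at most $d$, constant term $1$, and no zeros in the closed unit disc. With $\pi_X=\phi/\theta$, the forecasting function and the spectral density are

$$\mathbb E[X_t\mid X_{t-1},X_{t-2},\dots]=(1-\pi_X(B))X_t,\qquad f=\sigma^2|\pi_X|^{-2}.$$

The function $\log\pi_X$ is analytic in the disc and vanishes at $0$. Hence two such processes have the same forecasting function exactly when their spectral densities are proportional, that is, when their autocorrelations coincide.

The dataset $\mathcal D=\{\mathbf x_i\}_{i=1}^N$ consists of initial segments of admissible processes, which may depend on each other in any way. We cut all series to the shortest length $n\ge2$.

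**Definition 2.2** (Ground truth and consistency)**.** *The ground truth $\mathcal G$ is the partition of $\{1,\dots,N\}$ by equality of autocorrelation functions. A clustering function splits a cluster if it puts two indices from one block of $\mathcal G$ into different blocks. It is strongly consistent if, for fixed processes, almost surely its output equals $\mathcal G$ for all large $n$.*

For ARMA processes, $\mathcal G$ is thus the ground truth of [1].

Piccolo's metric is given by $d_{PIC}^2(X,Y)=\int|\pi_X-\pi_Y|^2$. Separation in this metric cannot give a length that works on all of $\mathcal L_d$. Indeed, take the Gaussian MA(1) processes with $\sigma=1$ and coefficients $1-\varepsilon$ and $1-2\varepsilon$. As $\varepsilon\to0$ we have $d_{PIC}^2\sim1/(12\varepsilon)$, while for each $n$ the total variation distance between their samples tends to zero.

For $X,Y\in\mathcal L_d$ with spectral densities $f,g$, we therefore use the relative spectral distance

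$$\Delta^2(X,Y)=\inf_{\tau>0}\int\left(\frac{f-\tau g}{f+\tau g}\right)^2. \tag{2.2}$$

It depends only on the two forecasting functions and vanishes exactly when they agree. Let $\mathcal L_d(\beta)$ be the subclass of $\mathcal L_d$ on which $\beta^{-1}\le|\pi_X|\le\beta$ on the unit circle.

**Proposition 2.1.** *On $\mathcal L_d(\beta)$ we have $c_\beta\Delta\le d_{PIC}\le C_\beta\Delta$, with constants independent of $d$.*

**Proof.** The function $w=\log(\pi_X/\pi_Y)$ is analytic and $w(0)=0$. So $\int\operatorname{Re}w=0$ and $\int|w|^2=2\int(\operatorname{Re}w)^2$. We have $\Delta^2=\inf_a\int\tanh^2(\operatorname{Re}w-a)$. Since $|\operatorname{Re}w|\le2\log\beta$, the infimum can be restricted to $|a|\le2\log\beta$, and $\Delta^2$ is comparable to $\int(\operatorname{Re}w)^2$. Finally, $\beta^{-1}|\operatorname{Re}w|\le|\pi_X-\pi_Y|\le\beta|w|$ on the circle. $\square$

## 3. Main results

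### 3.1. A concentration inequality with an observable error term

Call a random vector *noise-driven* if it has the law of $\Psi\xi$, where $\xi$ is a noise and the matrix $\Psi$ has square-summable rows. We use the Hanson–Wright inequality [13] in the following form; infinitely many noise variables are handled by passing to a limit. Let $y$ be noise-driven with covariance $\Gamma$, let $M$ be symmetric with $\|M\|\le1$, and put $\omega=\operatorname{tr}(M^2\Gamma)$. For $u\ge1$, each of the bounds

$$|y^\top My-\operatorname{tr}(M\Gamma)|\le C\left(\sqrt{u\|\Gamma\|\omega}+u\|\Gamma\|\right), \tag{3.1}$$

$$\omega/2-Cu\|\Gamma\|\le\|My\|^2\le2\omega+Cu\|\Gamma\| \tag{3.2}$$

holds with probability at least $1-e^{-u}$. The second follows from the first, applied to $M^2$.

Identify $v\in\mathbb R^n$ with the polynomial $\sum_t v_tz^{t-1}$. For $j<n$, let $\mathcal H_j$ be the family of subspaces

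$$\{Vw:\deg w<n-j\}^\perp=\Big\{h\in\mathbb R^n:\ \sum_{s=0}^jV_sh_{t+s}=0,\ \ 1\le t\le n-j\Big\},$$

where $V$ runs over the nonzero real polynomials of degree at most $j$. These are the solution spaces of linear recurrences of order $j$, and each has dimension $j$. For $j\ge n$ put $\mathcal H_j=\{\mathbb R^n\}$. Multiplying the polynomials shows that the sum of a member of $\mathcal H_i$ and a member of $\mathcal H_j$ is contained in a member of $\mathcal H_{i+j}$.

The first lemma is a finite version of the classical result mentioned in the introduction (see [10]). We include a proof by Krein's fixed point argument.

**Lemma 3.1.** *If a real symmetric $n\times n$ Toeplitz matrix $T$ has at most $j$ negative eigenvalues, then there is $H\in\mathcal H_j$ such that $v^\top Tv\ge0$ for all $v\perp H$.*

**Proof.** We may assume $j<n$. Suppose first that $T$ is nonsingular, with $r\le j$ negative eigenvalues. Since $T$ is Toeplitz, multiplication by $z$ on the polynomials of degree at most $n-2$ preserves the form $v^\top Tv$. By Witt's extension theorem it extends to an invertible linear map $Z$ of $\mathbb R^n$ that preserves the form.

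Choose coordinates $(v_+,v_-)\in\mathbb R^{n-r}\times\mathbb R^r$ in which the form is $\|v_+\|^2-\|v_-\|^2$. The subspaces of dimension $n-r$ on which it is nonnegative are exactly the graphs of linear contractions $\mathbb R^{n-r}\to\mathbb R^r$. The contractions form a compact convex set, on which $Z$ acts continuously. By Brouwer's theorem, one of these subspaces is invariant under $Z$.

We have $Z^s1=z^s$ for $s<n$. Thus $Z$ is multiplication by $z$ on $\mathbb R[z]/(\chi)$, where $\chi$ is its characteristic polynomial. An invariant subspace of codimension $r$ is an ideal generated by a divisor $V$ of $\chi$ of degree $r$. It therefore equals $\{Vw:\deg w<n-r\}$, which proves the claim.

If $T$ is singular, apply this to $T+\varepsilon I$. Normalize the coefficient vector of $V$ to length one and take a convergent subsequence as $\varepsilon\downarrow0$. $\square$

**Lemma 3.2.** *Let $Q$ be an $m\times n$ matrix with $m\le n$, and let $y\in\mathbb R^m$ be noise-driven with covariance $\Gamma$. For $j,u\ge1$, with probability at least $1-e^{-u}$,*

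$$\sup_{H\in\mathcal H_j}\|P_{QH}\,y\|^2\le C\|\Gamma\|(j\log n+u).$$

**Proof.** For $j\ge n$ this follows from (3.2), so let $j<n$. Fix the exact degree $i\le j$ of $V$ and take $V$ monic. The first $i$ and the last $j-i$ coordinates of $h\in H$ are free, and the recurrence determines the others. Hence $QH$ is spanned by $j$ columns whose entries are polynomials of degree at most $n$ in at most $j$ variables.

Fix also a subset of these columns that forms a basis of $QH$. There are at most $(j+1)2^j$ choices of degree and subset. For each choice, the entries of $P_{QH}$ are ratios of polynomials of degree at most $2n^2$, and the denominator is a positive Gram determinant.

Compare each entry with every multiple of $n^{-2}$ in $[-1,1]$. By Warren's theorem, $s\ge j$ polynomials of degree at most $D$ in $j$ variables have at most $(8eDs/j)^j$ sign patterns in $\{-,0,+\}^s$ ([14]; see [15] for this version). So the projections fall into at most $n^{Cj}$ classes, each of diameter at most $1/n$ in operator norm.

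Apply (3.2), with $u+Cj\log n$ in place of $u$, to one projection from each class and to $M=I$. Passing to another projection in the same class changes the squared norm by at most $\|y\|^2/n$. A union bound completes the proof. $\square$

Fix a positive definite Toeplitz matrix $W$, which will serve to whiten the data. For $y\in\mathbb R^n$ and positive integers $j,k$, define

$$E_j(y)=\sup_{H\in\mathcal H_j}\|P_{W^{-1/2}H}\,y\|^2,\qquad R_k(y)=\sum_{i\ge1}2^{-i}E_{2^ik}(y).$$

Thus $E_j$ is the largest energy that a recurrence of order $j$ can explain. The function $\sqrt{R_k}$ is a seminorm, and $R_k(y)\le\|y\|^2$. If $y$ is noise-driven with covariance $\Gamma$, then with probability at least $1-Ce^{-k}$,

$$R_k(y)\le C\|\Gamma\|\,k\log^2n. \tag{3.3}$$

To see this, apply Lemma 3.2 with $u=j=2^ik$ to the $O(\log n)$ terms with $2^ik<n$. The other terms have total weight at most $\min(1,2k/n)$, and $\|y\|^2\le C\|\Gamma\|(n+k)$ by (3.2).

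A *residual of order $d$* of $x\in\mathbb R^n$ is any vector $y=W^{-1/2}(x-h)$ with $h\in H$ for some $H\in\mathcal H_d$. Subtracting $h$ will remove the effect of initial values, which can be arbitrarily large when there are roots near the unit circle.

**Theorem 3.1.** *Let $W$ be a positive definite Toeplitz matrix, let $M$ be symmetric with $\|M\|\le1$, and let $d\ge1$ and $k\ge C_0d\log n$ be integers. For every positive semidefinite Toeplitz matrix $\Sigma$ there is a number $\mu=\mu(\Sigma,W,M,k)$ with the following property. If $x$ is noise-driven with covariance $\Sigma$, then with probability at least $1-e^{-ck}$ all its residuals $y$ of order $d$ satisfy*

$$|y^\top My-\mu|\le C\left(\sqrt{R_k(y)}\,\|My\|+R_k(y)\right). \tag{3.4}$$

The centre $\mu$ need not be the mean of the quadratic form. It is the mean after one recurrence of order $k$, chosen from $\Sigma$, has been removed. For clustering it is enough that series with the same covariance share this centre.

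**Proof.** Put $y_0=W^{-1/2}x$. Let $\Gamma$ be its covariance, with eigenvalues $\gamma_1\ge\gamma_2\ge\dots$, where $\gamma_j=0$ for $j>n$. The Toeplitz matrix $\gamma_jW-\Sigma$ has fewer than $j$ negative eigenvalues. Lemma 3.1 gives $H_j\in\mathcal H_j$, depending only on $\Sigma$ and $W$, such that the projection $P_j$ onto $W^{-1/2}H_j$ satisfies

$$\|(I-P_j)\Gamma(I-P_j)\|\le\gamma_j. \tag{3.5}$$

*Step 1: the data bound $\gamma_k$.* Let $j=2^ik\le n$ with $i\ge0$, and suppose that $\varrho=\gamma_j-\gamma_{2j}>0$. Write

$$\Gamma=\Gamma^{1/2}P_{2j}\Gamma^{1/2}+\Gamma^{1/2}(I-P_{2j})\Gamma^{1/2}.$$

The second term has norm at most $\gamma_{2j}$ by (3.5). By Weyl's inequality the first term, and hence also $P_{2j}\Gamma P_{2j}$, has $j$ eigenvalues that are at least $\varrho$. Take $j$ corresponding orthonormal eigenvectors of $P_{2j}\Gamma P_{2j}$, divide each by the square root of its eigenvalue, and use them as the rows of a matrix $Q$. Then $Qy_0$ has covariance $I_j$, and $\varrho\|Qy\|^2\le\|P_{2j}y\|^2$ for every $y$.

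Apply (3.2) and Lemma 3.2 to $Qy_0$ with $u=cj$, where $c$ is small and $C_0$ is then taken large. With probability at least $1-2e^{-cj}$,

$$\|Qy_0\|^2\ge\frac{3j}8,\qquad \sup_{H\in\mathcal H_d}\|P_{QW^{-1/2}H}\,Qy_0\|^2\le\frac j8.$$

On this event, the squared distance from $Qy_0$ to each space $QW^{-1/2}H$ is at least $j/4$. So every residual $y$ has $\|Qy\|^2\ge j/4$, and therefore

$$\gamma_j-\gamma_{2j}\le 4E_{2j}(y)/j.$$

This inequality is trivial when its left side is zero. Summing over $j=k,2k,4k,\dots$ gives, for all residuals at once,

$$k\gamma_k\le8R_k(y). \tag{3.6}$$

*Step 2: every residual is close to one fixed noise-driven vector.* Put $v=(I-P_k)y_0$. Its covariance $\Gamma_0$ has norm at most $\gamma_k$ by (3.5). Let $y$ be a residual with $h\in H\in\mathcal H_d$, and put $S=W^{-1/2}(H+H_k)$. Then $y-v\in S$, so $y-v=P_Sy-P_Sv$.

Since $d\le k$, we have $\|P_Sy\|^2\le E_{2k}(y)\le2R_k(y)$. The space $S$ is the orthogonal sum of $W^{-1/2}H_k$ and $(I-P_k)W^{-1/2}H$, and $v$ is orthogonal to the first summand. Lemma 3.2 with $u=k$ therefore gives $\|P_Sv\|^2\le Ck\gamma_k$ for all $H$, with probability at least $1-e^{-k}$. Together with (3.6), this yields

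$$\|y-v\|^2\le CR_k(y). \tag{3.7}$$

*Step 3: concentration.* Define $\mu=\operatorname{tr}(M\Gamma_0)$. Apply (3.1) and (3.2) to $v$ with $u=k$. The second bound gives $\operatorname{tr}(M^2\Gamma_0)\le2\|Mv\|^2+Ck\gamma_k$, so the first becomes

$$|v^\top Mv-\mu|\le C\left(\sqrt{k\gamma_k}\,\|Mv\|+k\gamma_k\right).$$

We also have $\|Mv\|\le\|My\|+\|y-v\|$ and

$$|y^\top My-v^\top Mv|\le2\|y-v\|\,\|My\|+\|y-v\|^2.$$

Now (3.6) and (3.7) give (3.4). The total failure probability is at most $2\sum_{i\ge0}e^{-c2^ik}+3e^{-k}$. For large $C_0$ this is at most $e^{-ck}$, after decreasing $c$. $\square$

### 3.2. Algorithm 1 and its guarantees

Let $\mathcal P_d$ be the set of real polynomials $\prod_{s=1}^d(1-\alpha_sz)$ such that $|\alpha_s|<1$ and the real and imaginary parts of each $\alpha_s$ are multiples of $n^{-4}$. A *probe of order $d$* is a pair of matrices

$$F=T_n(|\theta_1/\phi_1|^2),\qquad G=e^{l/n}\,T_n(|\theta_2/\phi_2|^2),$$

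with all four polynomials in $\mathcal P_d$ and $l$ an integer, $|l|\le n^2$. There are at most $n^{Cd}$ such probes. To each we attach

$$W=F+G,\qquad M=W^{-1/2}(F-G)W^{-1/2}.$$

Then $W$ is a positive definite Toeplitz matrix and $\|M\|\le1$. Below, $A$ is a sufficiently large constant depending only on $b$. For Gaussian data it is an absolute constant.

---

**Algorithm 1.** Clustering with unknown orders and number of clusters

**Require:** $\mathcal D$ and an error level $\eta\in(0,1)$.

1. For $d=1,\dots,n$, put $k_d=\lceil A(d\log n+\log(N/\eta))\rceil$.
2. For each probe of order $d$, a series *votes* $\pm$ if one of its residuals $y$ of order $d$ satisfies
$$\pm\,y^\top My>A\left(\sqrt{R_{k_d}(y)}\,\|My\|+R_{k_d}(y)\right). \tag{3.8}$$
3. Declare two series *separated* if, for some probe, one votes $+$ and the other votes $-$.

**Output:** the connected components $\widehat{\mathcal G}$ of the graph whose edges are the pairs that are not separated.

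---

The votes do not change if a series is multiplied by a positive constant, or if $F$ and $G$ are multiplied by the same positive constant.

**Theorem 3.2.** *Algorithm 1 has the following properties.*

*(i) For all admissible processes and every $n\ge2$, it splits a cluster with probability at most $\eta/(2n^2)$.*

*(ii) Suppose that all processes belong to $\mathcal L_d$, and that $\Delta^2\ge\delta$ for processes in different clusters, where $0<\delta\le1$. If*

$$n\delta\ge C\big(d\log n+\log(N/\eta)\big)\log^2n, \tag{3.9}$$

*then $P(\widehat{\mathcal G}=\mathcal G)\ge1-\eta/n^2$.*

*(iii) If all processes are linear, then the algorithm is strongly consistent for every fixed $\eta$.*

**Proof of (i).** Rescale the series to unit variance. Series in one cluster then have the same covariance matrix, and hence the same centre $\mu$ for each probe. By Theorem 3.1, inequality (3.4) holds for all series and all probes, except with probability at most

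$$N\sum_{d\ge1}n^{Cd}e^{-ck_d}\le\eta/(2n^2).$$

We take $A$ larger than the constant in (3.4). Then a vote $+$ implies $\mu>0$, and a vote $-$ implies $\mu<0$. So no two series in one cluster are separated.

**Proof of (ii).** Take two processes $X,Y$ from different clusters, and let $f,g$ be their spectral densities normalized by $\sigma=1$. Put $k=k_d$. We construct a probe of order $d$ that separates the two series with probability at least $1-Ce^{-k}$. By (3.9), $n$ is at least a large multiple of $d\log n$.

*Step 1: choice of the probe.* Write the four AR and MA polynomials as products of $d$ factors $1-\alpha z$. Round the real and imaginary parts of each $\alpha$ towards zero to multiples of $n^{-4}$. This gives polynomials in $\mathcal P_d$, with $|\alpha-\tilde\alpha|\le2n^{-4}$, and spectral densities $\tilde f,\tilde g$. Take $F=T_n(\tilde f)$ and $G=\tau T_n(\tilde g)$.

Let $a_1,\dots,a_n$ be the eigenvalues of $T_n(\tilde g)^{-1}T_n(\tilde f)$. The eigenvalues of $M$ are $(a_s-\tau)/(a_s+\tau)$. The $a_s$ lie between the minimum and the maximum of $\tilde f/\tilde g$, and $1-|\tilde\alpha|\ge n^{-8}/2$. Hence $|\log a_s|\le Cd\log n\le n$.

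As a function of $\log\tau$, the trace of $M$ therefore has a zero in $[-n,n]$. Its derivative is at most $n/2$ in absolute value. So we can choose $\tau=e^{l/n}$ with $|l|\le n^2$ and $|\operatorname{tr}M|\le1$.

*Step 2: the size of $M$.* We claim that

$$D:=\operatorname{tr}M^2\ge n\delta-Cd. \tag{3.10}$$

For $a>0$, the number of $a_s$ exceeding $a$ is the number of positive eigenvalues of $T_n(\tilde f-a\tilde g)$. Restrict this form to the polynomials $\tilde\phi_1\tilde\phi_2w$ with $\deg w<n-2d$, a subspace of codimension $2d$. The restriction has matrix $T_{n-2d}(p)$, where

$$p=|\tilde\theta_1\tilde\phi_2|^2-a|\tilde\theta_2\tilde\phi_1|^2$$

is a trigonometric polynomial of degree at most $2d$. This matrix is also a principal submatrix of the $n\times n$ circulant whose eigenvalues are the values of $p$ at the $n$-th roots of unity.

Restricting a form to codimension $2d$ changes its number of positive eigenvalues by at most $2d$, and $\{p>0\}$ is a union of $O(d)$ arcs. It follows that, uniformly in $a$,

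$$\#\{s:a_s>a\}=n\int\mathbf 1\{\tilde f/\tilde g>a\}+O(d).$$

The function $a\mapsto((a-\tau)/(a+\tau))^2$ has total variation $2$, so

$$D=n\int\left(\frac{\tilde f-\tau\tilde g}{\tilde f+\tau\tilde g}\right)^2+O(d).$$

Outside a set of measure $O(d/n)$, all the factors satisfy $|1-\alpha z|\ge1/n$. There, $\log(f/\tilde f)$ and $\log(g/\tilde g)$ are $O(dn^{-3})$. The integrand is a bounded Lipschitz function of $\log(\tilde f/\tilde g)$, so replacing $\tilde f,\tilde g$ by $f,g$ changes the integral by $O(d/n)$. This proves (3.10).

*Step 3: choice of the residual.* For a power series $\psi$, let $L(\psi)$ be the lower triangular Toeplitz matrix of its first $n$ coefficients. The map $\psi\mapsto L(\psi)$ is multiplicative. Scale $X$ so that $\sigma=1$, and put $L=L(\theta_1/\phi_1)$ and $\tilde L=L(\tilde\theta_1/\tilde\phi_1)$. The observed segment of $X$ is

$$x=L(\xi_1,\dots,\xi_n)^\top+h.$$

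Here $h$ depends only on the $\xi_t$ with $t\le0$ and satisfies $\phi_1(B)h_t=0$ for $d<t\le n$. Thus $y=W^{-1/2}(x-h)$ is a residual of order $d$. It is noise-driven, with covariance $\Gamma=W^{-1/2}LL^\top W^{-1/2}$.

The same decomposition for the rounded model shows that $F-\tilde L\tilde L^\top$ is positive semidefinite of rank at most $d$. Also $L=\tilde LK$, where $K$ is a product of $2d$ matrices of the form $L\big(((1-\alpha z)/(1-\tilde\alpha z))^{\pm1}\big)$. Each of these is within $n|\alpha-\tilde\alpha|\le2n^{-3}$ of $I$ in operator norm, so $\|KK^\top-I\|\le1/n$.

Now $\tilde L\tilde L^\top\le F\le W$ and $W^{-1/2}FW^{-1/2}=(I+M)/2$. Hence $\|\Gamma\|\le2$, and $\Gamma$ differs from $(I+M)/2$ by at most $d+1$ in trace norm. Since $|\operatorname{tr}M|\le1$, we obtain $\operatorname{tr}(M\Gamma)\ge D/2-Cd$.

*Step 4: the votes.* By (3.1)–(3.3), with probability at least $1-Ce^{-k}$,

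$$y^\top My\ge D/2-C(\sqrt{kD}+k),\qquad\|My\|^2\le C(D+k),\qquad R_k(y)\le Ck\log^2n.$$

By (3.9) and (3.10), $D$ exceeds any required constant multiple of $k\log^2n$. So (3.8) holds and $X$ votes $+$. The same argument, with $Y$ scaled to $\sigma^2=\tau$ and with $W^{-1/2}GW^{-1/2}=(I-M)/2$, shows that $Y$ votes $-$.

Consequently, all pairs from different clusters are separated, except with probability at most $CN^2e^{-k}\le\eta/(2n^2)$. Together with (i), this proves (ii).

**Proof of (iii).** By (i) and the Borel–Cantelli lemma, almost surely no cluster is split for large $n$.

Let $X,Y$ be linear processes with spectral densities $f,g$ whose autocorrelations differ at some lag $d$. Choose $a$ strictly between the two autocorrelations. For a suitable sign, $m=\pm(\cos d\lambda-a)/4$ satisfies $\int mf>0>\int mg$ and $|m|\le1/2$.

By the Fejér–Riesz theorem, $(1\pm m)/2$ are spectral densities of invertible MA($d$) processes. Rounding their reciprocal roots and their variance ratio gives a probe of order $d$ for each large $n$. After a common rescaling of $F$ and $G$, we have $\|W-I\|\to0$ and $\|M-T_n(m)\|\to0$.

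Take the residual $y=W^{-1/2}x$ of $X$. By the ergodic theorem, almost surely $y^\top My/n\to\int mf$ and $\|y\|^2/n\to\int f$.

Given $\varepsilon>0$, write $X$ as a finite moving average plus a linear process of variance at most $\varepsilon$, and split $y=y'+y''$ accordingly. The covariance of $y'$ is bounded uniformly in $n$. By (3.3) and the Borel–Cantelli lemma, $R_{k_d}(y')=O(\log^3n)$ almost surely. By the ergodic theorem, $R_{k_d}(y'')\le\|y''\|^2\le2\varepsilon n$ for large $n$.

Since $\sqrt{R_{k_d}}$ is a seminorm and $\varepsilon$ is arbitrary, $R_{k_d}(y)=o(n)$ almost surely. Hence $X$ votes $+$ for all large $n$, and likewise $Y$ votes $-$. There are finitely many pairs, so (iii) follows. $\square$

### 3.3. A polynomial-time algorithm

When the spectra are bounded above and below, we can take $W=I$ and bound $R_k$ by the largest local periodogram value

$$\Lambda(x)=\max_{J,\lambda}\ \frac1{|J|}\Big|\sum_{t\in J}x_te^{it\lambda}\Big|^2.$$

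Here $J$ runs over the subintervals of $\{1,\dots,n\}$, and $\lambda$ runs over the multiples of $\pi/(4n)$. By Bernstein's inequality, the supremum over all real $\lambda$ is at most $4\Lambda(x)$.

**Lemma 3.3.** *If $W=I$, then $R_k(x)\le Ck\Lambda(x)\log^2n$ for every $x\in\mathbb R^n$.*

**Proof.** Let $h\in H\in\mathcal H_j$. Let $J$ be an interval of length $m$ whose enlargement $J'$ by $m-1$ points on each side lies in $\{1,\dots,n\}$. Every block of $m$ consecutive entries of $h$ lies in one subspace of $\mathbb R^m$ of dimension at most $j$. Let $P$ be the projection onto that subspace, and put $a_l=m^{-1}\sum_{s-s'=l}P_{ss'}$.

Averaging over the $m$ blocks that contain $t$ gives $h_t=\sum_la_lh_{t-l}$ for $t\in J$. The function $\hat a=\sum_la_lz^l$ takes values in $[0,1]$ and has mean $\operatorname{tr}P/m$, so $\int\hat a^2\le j/m$. Parseval's identity and the Cauchy–Schwarz inequality give

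$$\Big|\sum_{t\in J}x_th_t\Big|\le\sqrt{4m\Lambda(x)}\,\sqrt{j/m}\ \|h\mathbf 1_{J'}\|.$$

Partition $\{1,\dots,n\}$ into $O(\log n)$ such intervals whose enlargements have bounded overlap. This is the Whitney partition, in which the lengths grow geometrically from singletons at the two ends. Summing over the intervals gives $|x^\top h|^2\le Cj\Lambda(x)\|h\|^2\log n$, and hence $E_j(x)\le Cj\Lambda(x)\log n$. In the sum defining $R_k$, use this bound for $j<n$ and $\|x\|^2\le n\Lambda(x)$ for $j\ge n$. $\square$

A *band* is a set $U=\{\lambda:\pi l/n\le|\lambda|\le\pi l'/n\}$ with integers $0\le l<l'\le n$. We write $|U|=\int\mathbf 1_U$.

---

**Algorithm 2.** Clustering by band energies

**Require:** $\mathcal D$ and an error level $\eta\in(0,1)$.

1. Put $k=\lceil A\log(nN/\eta)\rceil$. For each series $x$, put $\bar R(x)=Ak\Lambda(x)\log^2n$.
2. For each band $U$ and each $a\in\{0,1/n,\dots,1\}$, put $M=T_n(\mathbf 1_U)-aI$. The series $x$ votes $\pm$ if
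$$\pm\,x^\top Mx>A\left(\sqrt{\bar R(x)}\,\|Mx\|+\bar R(x)\right).$$
3. Separate pairs with opposite votes for some $M$.

**Output:** the connected components $\widehat{\mathcal G}$, as in Algorithm 1.

---

The number of arithmetic operations is polynomial in $n$ and $N$.

**Theorem 3.3.** *Algorithm 2 satisfies part (i) of Theorem 3.2. If all processes belong to $\mathcal L_d(\beta)$, if $d_{PIC}^2\ge\delta>0$ for processes in different clusters, and if*

$$n\delta\ge C_\beta\,d\log^5(nN/\eta),$$

*then $P(\widehat{\mathcal G}=\mathcal G)\ge1-\eta/n^2$. In particular, Algorithm 2 is strongly consistent on $\bigcup_d\mathcal L_d$.*

**Proof.** Lemma 3.3 gives $\bar R\ge R_k$. So part (i) follows as before, from Theorem 3.1 with $W=I$, $d=1$ and $h=0$, and a union bound over $O(n^3)$ matrices.

Take $X,Y$ from different clusters and scale them to unit variance. Their spectral densities $f,g$ take values in $[\beta^{-4},\beta^4]$, and Proposition 2.1 gives $\int(f-g)^2\ge c_\beta\delta$. Let $s$ run over the $O_\beta(\log n)$ powers of two in $[1/(2\sqrt n),\beta^4]$. Then

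$$\int(f-g)^2\le\frac1n+4\sum_ss^2\int\mathbf 1\{|f-g|>s\}.$$

After clearing denominators, each set $\{\pm(f-g)>s\}$ is the positivity set of a cosine polynomial of degree at most $2d$. It is therefore a union of $O(d)$ symmetric pairs of intervals. For some $s$, one such pair has measure at least $c_\beta\delta/(s^2d\log n)$, which is much larger than $1/n$.

Shrink this pair to a band, and exchange $X$ and $Y$ if necessary. We obtain $U$ with $f-g\ge s$ on $U$ and

$$ns^2|U|\ge c_\beta\,\frac{n\delta}{d\log n}. \tag{3.11}$$

Choose $a$ within $1/n$ of $\frac12\int\mathbf 1_U(f+g)$. If $K_n$ is the Fejér kernel, then

$$\operatorname{tr}\big(T_n(\mathbf 1_U)T_n(f)\big)=n\int f\,(K_n*\mathbf 1_U),\qquad\int|K_n*\mathbf 1_U-\mathbf 1_U|\le\frac{C\log n}{n}.$$

Thus $\mathbb E\,x^\top Mx\ge ns|U|/2-C_\beta\log n$. Also $\operatorname{tr}M^2\le n\int(\mathbf 1_U-a)^2\le C_\beta n|U|$.

Apply (3.1) and (3.2), and take a union bound over the $O(n^3)$ values that define $\Lambda$. With probability at least $1-Ce^{-k}$,

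$$x^\top Mx\ge\frac{ns|U|}2-C_\beta\big(\sqrt{kn|U|}+k\big),\qquad\|Mx\|^2\le C_\beta(n|U|+k),\qquad\Lambda(x)\le C_\beta k.$$

Since $s\le\beta^4$, the series $X$ votes $+$ whenever $ns^2|U|\ge C_\beta k^2\log^2n$. This holds by (3.11) and the assumption on $n$. In the same way $Y$ votes $-$, and a union bound over pairs gives the stated probability.

Every finite collection from $\bigcup_d\mathcal L_d$ satisfies the hypotheses for some $d,\beta,\delta$ and all large $n$. Strong consistency follows from the Borel–Cantelli lemma. $\square$

### 3.4. Lower bound on the length

**Theorem 3.4.** *Let $d\ge1$, $N\ge3$, $0<\eta\le1/4$ and $0<\delta\le10^{-4}$. Consider datasets of independent Gaussian series of length $n$ from $\mathcal L_d$ that form exactly two clusters, with $\Delta^2\ge\delta$ between them. Suppose that a clustering function, which may depend on $d,\delta,\eta$, returns $\mathcal G$ with probability at least $1-\eta$ in every such case. Then*

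$$n\delta\ge c\big(d+\log(N/\eta)\big)$$

*for an absolute constant $c>0$.*

**Proof.** Let $f,g$ be the spectral densities of two processes in $\mathcal L_d$ with $\Delta^2\ge\delta$. Let $\mathcal K$ be the Kullback–Leibler divergence of the centred Gaussian law with covariance $T_n(g)$ from the one with covariance $T_n(f)$.

Under $\mathbb P_1$, let series $1$ have spectral density $g$ and let all others have $f$. Under $\mathbb P_j$, $2\le j\le N$, let series $j$ also have $g$. These $N$ configurations have different ground truths. Hence for some $j\ge2$, the event that the output is the ground truth of $\mathbb P_j$ has $\mathbb P_1$-probability at most $\eta/(N-1)$. Its $\mathbb P_j$-probability is at least $1-\eta$. The data processing inequality gives

$$\mathcal K\ge(1-\eta)\log\frac{N-1}\eta-\log2\ \ge\ \frac13\log\frac N\eta\ >\ \frac45. \tag{3.12}$$

Recall that $\mathcal K=\frac12\sum_s(\nu_s-\log(1+\nu_s))$, where the $\nu_s$ are the eigenvalues of $T_n(f)^{-1}T_n(g-f)$. We apply (3.12) to two pairs.

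First take $f=1$ and $g=1+a\cos\lambda$ with $a=\sqrt{18\delta}$. The infimum in (2.2) can be restricted to $1/\tau\in[1/2,3/2]$, so $\Delta^2\ge a^2/18=\delta$. Since $|\nu_s|\le a\le1/2$, we have $\mathcal K\le na^2/2=9n\delta$. Thus $n\delta\ge\frac1{27}\log(N/\eta)$.

Next put $r=80\delta$ and take the invertible MA($d$) spectral densities

$$f=|1-z|^{2d}+r^{2d},\qquad g=|1-z|^{2d}+9r^{2d}.$$

The ratio $g/f$ is at least $5$ where $|1-z|\le r$, and at most $2$ where $|1-z|\ge3r$. Both sets have measure at least $r/\pi$. For every $\tau$, the ratio $\tau g/f$ stays outside $(2/3,3/2)$ on one of them. Hence $\Delta^2\ge r/(25\pi)\ge\delta$.

Let $S=L((1-z)^{-d})$. We have $T_n(f)\ge T_n(|1-z|^{2d})\ge S^{-1}(S^{-1})^\top$, and the entries of $S$ lie between $0$ and $\binom{n+d-2}{d-1}$. Therefore

$$\operatorname{tr}T_n(f)^{-1}\le n^2\binom{n+d-2}{d-1}^2\le d^2\binom{n+d-1}{d}^2\le\big(2e(1+n/d)\big)^{2d}.$$

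It follows that

$$\mathcal K\le4r^{2d}\operatorname{tr}T_n(f)^{-1}\le4\big(160e\,\delta(1+n/d)\big)^{2d}.$$

By (3.12), $\delta(1+n/d)\ge10^{-3}$, and so $n\delta\ge9\cdot10^{-4}d$. The two lower bounds together prove the theorem. $\square$
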